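# On the near-optimality of greedy sequential information maximization without separability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the greedy policy for Bayesian experimental design, which always performs the test with the largest information gain about an unknown hypothesis. Chen, Hassani, Karbasi and Krause (2015) showed that it competes with the best adaptive policy of length $k$ after roughly $k\log(n)/S_{\min}$ tests. Here $n$ is the number of hypotheses and $S_{\min}$ is a separability parameter of the noise, which can be arbitrarily small. We remove the dependence on separability and show that what remains is tight. For all conditionally independent tests, $t$ greedy steps gather at least $(\mathrm{OPT}_k-\delta)(1-\exp(-t/(e^2k\ln(n/\delta))))$ nats. The factor $\ln n$ is necessary even for binary tests with constant separability. When $k$ lies between a constant multiple of $\ln(n/\delta)$ and $n$, the worst-case number of greedy tests needed to come within $\delta$ of the optimum is $\Theta(k\ln(n/\delta)\ln((\ln n)/\delta))$. Finally, under the Exponential Time Hypothesis, no polynomial-time policy can replace $\ln n$ by $o(\ln n/\ln\ln n)$.

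**Keywords:** Bayesian experimental design, active learning, information gain, decision trees, hardness of approximation

## 1 Introduction

This paper concerns sequential information maximization. A learner performs noisy tests one after another, each at most once, in order to learn as much as possible about a hypothesis $Y$ that takes $n$ values. The standard approach is greedy: perform the test whose outcome has the largest mutual information with $Y$ under the current posterior (Lindley, 1956; MacKay, 1992; Houlsby et al., 2011). Let $I_t$ be the information gathered by $t$ greedy tests, and let $\mathrm{OPT}_k$ be the information gathered by the best adaptive policy with $k$ tests. To our knowledge, the best general comparison of the two is due to Chen et al. (2015), who proved that, for an absolute constant $c$,

$$I_t\ \ge\ (\mathrm{OPT}_k-\delta)\left(1-\exp\left(-\frac{c\,S_{\min}\,t}{k\max\{\log n,\log(1/\delta)\}}\right)\right). \tag{1}$$

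The *separability* $S_{\min}$ is the smallest nonzero squared total variation distance between the outcome distributions of one test under two hypotheses. It is tiny in many common models. If a single binary test has a different success probability under each hypothesis, as is typical of a logistic likelihood, then $S_{\min}\le (n-1)^{-2}$. Chen et al. also gave instances of small separability on which the greedy policy fails. Their analysis leaves open whether a guarantee such as (1) holds without separability, and whether the factor $\log n$ is needed. We answer both questions affirmatively. Their examples are consistent with our result, which implies that a large loss of the greedy policy is always accounted for by the logarithmic factor alone.

Other guarantees in the literature concern a different benchmark or a different objective. For tests chosen in advance, mutual information is submodular, and greedy selection is within $1-1/e$ of the best *non-adaptive* design (Nemhauser et al., 1978; Krause and Guestrin, 2005). Adaptive submodularity (Golovin and Krause, 2011) does not apply to mutual information, because an observation can increase the gain of another test. For the expected cost of identifying $Y$ with noiseless tests, logarithmic approximations and logarithmic hardness are known (Kosaraju et al., 1999; Dasgupta, 2004; Chakaravarthy et al., 2007). Golovin et al. (2010) and Chen et al. (2017) treat noisy identification by replacing the information gain with other criteria.

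Our analysis has the shape of a boosting argument for top-down decision trees (Kearns and Mansour, 1999). We show that the existence of an informative policy forces the existence of one weakly informative test, and then amplify this advantage. The main step is to run the policy on outcomes that are independent of $Y$ and to stop when a likelihood ratio becomes large. The closest idea we know of is Jayram's (2009) chain rule for the Hellinger distance, which also allows one to average under a convenient reference measure. Section 2 proves this step. Section 3 contains the main theorems, including the lower bounds, and Section 4 concludes.

## 2 Information gain and its theoretical properties

We first describe the model, and then relate the information gathered by a policy to the gain of a single test.

### 2.1 Information gain

An *instance* consists of a random variable $Y$ with at most $n\ge2$ values, and tests $X_1,\dots,X_m$ with at most $q\ge 2$ outcomes each. The tests are independent conditionally on $Y$, and $P_{j,y}$ denotes the law of $X_j$ given $Y=y$. We assume nothing else about the prior or the noise. Each test can be performed once, and a repeatable experiment is represented by several conditionally independent copies. Information is measured in nats, and $h$ denotes the binary entropy function.

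A *policy* chooses the next test, or stops, as a function of the outcomes seen so far. Its *transcript* $Z$ is the sequence of tests and outcomes, and it *gathers* $I(Y;Z)$. We write $\mathrm{OPT}_k$ for the maximum of $I(Y;Z)$ over policies that perform at most $k\ge1$ tests. Randomization does not increase this maximum, so all policies below are deterministic.

**Definition 1 (Greedy policy)** The *gain* of test $j$ after a history $\psi$ is $I(Y;X_j\mid\psi)$, the mutual information under the law conditioned on $\psi$. The *greedy policy* performs an unused test of the largest gain, breaking ties arbitrarily, and stops if no test is left. We denote its transcript after $t$ steps by $\Psi_t$ and put $I_t=I(Y;\Psi_t)$.

Throughout, $N=\min\{n,q^k\}$.

### 2.2 Theoretical properties of the information gain

Fix a policy with at most $k$ tests. By padding it with constant tests we may assume that it performs exactly $k$ distinct tests $j_1,\dots,j_k$. Let $Z_t$ be its transcript after $t$ steps, and let $Z=Z_k$. Let

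$$g=\max_j I(Y;X_j),\qquad \varphi(u)=u\ln u-u+1\ \ge 0 .$$

**Definition 2 (Reference measure and alarm)** Let $P$ be the law of $(Y,X_1,\dots,X_m)$, and let $Q_j$ be the marginal law of $X_j$. The *reference measure* $Q$ has the same marginals as $P$ and makes $Y,X_1,\dots,X_m$ mutually independent. The likelihood ratio of $(Y,Z_t)$ is

$$L_t=\prod_{s=1}^t\frac{P_{j_s,Y}(X_{j_s})}{Q_{j_s}(X_{j_s})},\qquad L_0=1 .$$

Let $\tau$ be the first $t\le k$ with $L_t\ge e$, and let $\tau=k$ if there is none. The *alarm* is the event $A=\{L_\tau\ge e\}$.

The time $\tau$ depends on $Y$ and is used only in the analysis. Under $Q$ the policy learns nothing, so it cannot steer towards tests that are unusually informative for the true hypothesis. Before the alarm, $P$ is at most $e$ times $Q$. This gives the first lemma.

**Lemma 3** *We have $\mathbb E_Q\,\varphi(L_\tau)\le e\,k\,g$.*

After the alarm the policy may gather information much faster, but the total is limited by the number of hypotheses and the number of transcripts. We write $\mathbb E[\,\cdot\,;A]$ for the expectation restricted to $A$.

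**Lemma 4** *For every $\delta\in(0,1]$,*

$$I(Y;Z)\ \le\ \delta+P(A)\ln(N/\delta)+\mathbb E_Q[\varphi(L_\tau);A^c].$$

Together these show that an informative policy guarantees a weakly informative test.

**Lemma 5** *For every instance, every policy with at most $k$ tests and every $\delta\in(0,1]$,*

$$I(Y;Z)\ \le\ \delta+e^2k\ln(N/\delta)\,\max_jI(Y;X_j).$$

**Proof [Lemma 3]** Let $\kappa(y,j)=\mathrm{KL}(P_{j,y}\|Q_j)$, so that $\mathbb E\,\kappa(Y,j)=I(Y;X_j)\le g$ for every fixed $j$. Write $L_t=L_{t-1}R_t$, where $R_t$ is the last factor in the product. The test $j_t$ is a function of $Z_{t-1}$. Under $Q$, given $(Y,Z_{t-1})$, its outcome has law $Q_{j_t}$. The conditional means of $R_t$ and $R_t\ln R_t$ are therefore $1$ and $\kappa(Y,j_t)$, and

$$\mathbb E_Q[\varphi(L_t)-\varphi(L_{t-1})\mid Y,Z_{t-1}]=L_{t-1}\,\kappa(Y,j_t).$$

The event $\{\tau\ge t\}$ is determined by $(Y,Z_{t-1})$ and implies $L_{t-1}<e$. Since $\varphi(L_0)=0$ and $\kappa\ge0$,

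$$\mathbb E_Q\,\varphi(L_\tau)=\sum_{t=1}^k\mathbb E_Q\big[L_{t-1}\kappa(Y,j_t);\ \tau\ge t\big]\le e\sum_{t=1}^k\mathbb E_Q\,\kappa(Y,j_t).$$

Under $Q$ the index $j_t$ is independent of $Y$, so every term of the last sum is at most $g$. ∎

**Proof [Lemma 4]** Let $\iota=P(Z\mid Y)/P(Z)$, so that $I(Y;Z)=\mathbb E_P\ln\iota$. There are at most $n$ hypotheses and at most $q^k$ transcripts, hence

$$\mathbb E_P\,\iota=\sum_{y,z}P(y\mid z)P(z\mid y)\le N .$$

Applying $\ln u\le u-1$ with $u=\delta\iota/N$ gives

$$\mathbb E_P[\ln\iota;A]\le P(A)\big(\ln(N/\delta)-1\big)+\delta. \tag{2}$$

On $A^c$ we have $\tau=k$, and we use the factorization $\iota=L_k\cdot Q(Z)/P(Z)$. The event $A\cap\{\tau=t\}$ is determined by $(Y,Z_t)$, so

$$P(A)=\mathbb E_Q[L_\tau;A]\ge Q(A). \tag{3}$$

For the first factor this yields

$$\mathbb E_P[\ln L_k;A^c]=\mathbb E_Q[\varphi(L_k);A^c]+P(A^c)-Q(A^c)\le\mathbb E_Q[\varphi(L_\tau);A^c]. \tag{4}$$

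For the second factor, $\ln u\le u-1$ gives

$$\mathbb E_P\Big[\ln\frac{Q(Z)}{P(Z)};A^c\Big]\le\mathbb E_P\frac{Q(Z)}{P(Z)}-P(A^c)\le P(A). \tag{5}$$

Adding (2), (4) and (5) proves the lemma. ∎

**Proof [Lemma 5]** The function $\varphi(u)/u=\ln u-1+1/u$ is increasing for $u\ge1$ and equals $1/e$ at $u=e$. By (3), $P(A)\le e\,\mathbb E_Q[\varphi(L_\tau);A]$. Since $e\ln(N/\delta)\ge e\ln2>1$, Lemma 4 gives

$$I(Y;Z)\le\delta+e\ln(N/\delta)\,\mathbb E_Q\,\varphi(L_\tau).$$

It remains to apply Lemma 3. ∎

## 3 Main theoretical results

We state the four main theorems first and prove them afterwards. The first one removes separability from (1).

**Theorem 6** *For every instance, all $k,t\ge1$ and all $\delta\in(0,1]$,*

$$I_t\ \ge\ (\mathrm{OPT}_k-\delta)\left(1-\exp\left(-\frac{t}{e^2k\ln(N/\delta)}\right)\right),\qquad N=\min\{n,q^k\}.$$

*In particular, $I_t\ge\mathrm{OPT}_k-\delta$ whenever*

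$$t\ \ge\ e^2k\,\ln\frac{2N}{\delta}\,\ln\frac{2\ln N}{\delta}.$$

Since $N\le q^k$, the theorem also gives a bound that does not depend on the number of hypotheses. The next theorem shows that constant separability does not remove the logarithm.

**Theorem 7** *Let $d\ge8$ and $d\le K\le2^d$ be integers, and let $k=16K$. There is an instance with a uniform prior, binary tests, $S_{\min}=1/4$ and $4^d\le n\le16^d$, on which $\mathrm{OPT}_k\ge\frac14\ln n$ and, for every $\beta\in(0,1]$, the inequality $I_t\ge\beta\,\mathrm{OPT}_k$ requires*

$$t\ \ge\ \frac{\beta\,k\ln n}{51}.$$

For general noise, both logarithms in the second part of Theorem 6 are needed, with the stated dependence on $\delta$.

**Theorem 8** *There are absolute constants $c,C>0$ with the following property. If $n\ge2$, $\delta\in(0,1]$ and $C\ln(n/\delta)\le k\le n$, then there is an instance with at most $n$ hypotheses on which $I_t\ge\mathrm{OPT}_k-\delta$ requires*

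$$t\ \ge\ c\,k\,\ln\frac n\delta\,\ln\frac{\ln n}{\delta}.$$

Finally we ask whether another efficient rule can do much better. A *polynomial-time policy* is a deterministic algorithm that receives the tables of the instance, the number $k$ and the history, and chooses the next test in polynomial time. For functions $a(n),b(n)\ge1$, it is an *$(a,b)$-approximation* if it performs at most $a(n)k$ tests and gathers at least $\mathrm{OPT}_k/b(n)$.

On instances with $\mathrm{OPT}_k\ge1/n$, Theorem 6 with $\delta=1/(2n)$ shows that the greedy policy achieves $ab=O(\ln n)$ for every $1\le a\le\ln n$. This includes all instances with a uniform prior and noiseless tests that are not all constant.

**Theorem 9** *Under the Exponential Time Hypothesis, no polynomial-time policy is an $(a,b)$-approximation with $a(n)b(n)=o(\ln n/\ln\ln n)$. This holds even for a uniform prior and noiseless tests.*

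### 3.1 Properties of the hard instances

The lower bounds use two constructions. In both, a large amount of information becomes available only after a preparatory search that is itself not very informative.

**Probe instances.** Fix integers $K\ge2$ and $d\ge1$, and let $\theta\in(0,1]$. The hidden state $V$ equals a special symbol $*$ with probability $1-\theta$. Otherwise it is a uniformly random pair $(U,W)\in[K]\times\{0,1\}^d$. For $u\in[K]$ and $i\in[d]$, the *probe* $(u,i)$ returns $W_i$ if $V\ne*$ and $U=u$, and returns a fresh fair bit otherwise.

The value of the probes depends sharply on whether they can be repeated.

**Lemma 10** *Every probe has mutual information $\theta\ln2/K$ with $V$. If $d\le4K$ and every probe has $16K$ copies, then some policy with at most $16K$ tests satisfies*

$$I(V;Z)\ \ge\ H(V)-h(\varepsilon)-\varepsilon\ln(K2^d),\qquad\varepsilon=e^{-K/2}.$$

**Proof** The outcome of a probe is a fair bit, and its conditional entropy given $V$ is $(1-\theta/K)\ln2$. This proves the first claim.

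The policy examines the candidates $u=1,\dots,K$ in order. For the current $u$ it cycles through $i=1,\dots,d$, each time performing two new copies of the probe $(u,i)$. When the two outcomes differ, it rejects $u$ and moves on. It stops after $8K$ pairs, or when all candidates are rejected.

The correct candidate is never rejected. Each pair spent on a wrong candidate causes a rejection with probability $1/2$, independently of the past. We may therefore generate these rejections from a sequence of independent fair coins. By Hoeffding's inequality, with probability at least $1-\varepsilon$ the first $4K$ coins contain at least $K$ rejections.

Suppose that they do. If $V=*$, all candidates are rejected. Otherwise the policy reaches $U$ with at least $4K\ge d$ pairs left, stays there, and reads all of $W$. Hence $V$ can be recovered from $Z$ with error probability at most $\varepsilon$, and Fano's inequality completes the proof. ∎

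**Lemma 11** *Let $\theta=1$ and suppose that every probe has a single copy. Then, after any history, every unused probe has gain exactly $\ln2/K$.*

**Proof** Given $U$, the $Kd$ outcomes are independent fair bits: $d$ of them are the bits of $W$ and the rest are noise. So the vector of outcomes is uniform and independent of $U$. After any history, an unused probe is still a fair bit and $U$ is still uniform. The gain is therefore $\ln2-(1-1/K)\ln2$. ∎

**Clique instances.** The second construction releases a secret to a policy that exhibits a clique. It combines short fingerprints of vertices, which are common in parameterized inapproximability (see Karthik et al., 2019), with additive shares in the spirit of conditional disclosure of secrets (Gertner et al., 2000). We use two known results.

**Lemma 12 (Alon et al., 1992)** *Given $D$ and $\eta\in(0,1)$, one can construct in time $\mathrm{poly}(D/\eta)$ a multiset of $O((D/\eta)^2)$ strings in $\{0,1\}^D$ with the following property. For every $j$, a uniformly random member takes any prescribed values on any $j$ positions with probability within $\eta$ of $2^{-j}$.*

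**Lemma 13 (Chen et al., 2006; see also Cygan et al., 2015, Chapter 14)** *Under the Exponential Time Hypothesis, there is no constant $C$ such that, for every fixed $r$, cliques of size $r$ in graphs on $\nu$ vertices can be detected in time $O(\nu^C)$.*

Fix $r\ge3$ and a simple graph $\Gamma$ on $\nu\ge4$ vertices. Put $s=\binom r2$ and $\ell=\lceil\log_2\nu\rceil$. Let $B$ be the power of two with $\ell^3\le B<2\ell^3$, and let $\Sigma=\mathbb F_2^{\log_2B}$.

A *table* consists of a *fingerprint* $f_v\in\Sigma$ for every vertex $v$, and a *share* $\sigma_{c,ij}\in\Sigma$ for every $c\in\Sigma^r$ and $1\le i<j\le r$. We view a table as a bit string and draw it from the multiset of Lemma 12 with $\eta=4^{-\ell}$. The hypothesis $Y$ consists of the index of the table in this multiset and an independent uniform *secret* $W\in\{0,1\}^\ell$, so the prior is uniform. There are three kinds of tests, all noiseless.

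- The *vertex test* $v$ returns $f_v$.
- The *edge test* $(c,i,j,u,v)$, where $(u,v)$ is an ordered pair of adjacent vertices, returns $\sigma_{c,ij}$ if $f_u=c_i$ and $f_v=c_j$. Otherwise it returns $\bot$.
- The *final test* $(c,w)$, where $w\in\Sigma$, returns $W$ if $w=\sum_{i<j}\sigma_{c,ij}$. Otherwise it returns $\bot$.

A policy *succeeds* if one of its final tests returns $W$.

**Lemma 14** *The clique instance has the following properties.*

1. *If $\Gamma$ has an $r$-clique, then $\mathrm{OPT}_{r+s+1}\ge\ell\ln2$.*
2. *A policy with at most $T$ tests gathers at most $T\ln(B+2)+\Pr(\text{success})\,\ell\ln2$.*
3. *If $\Gamma$ has no $r$-clique and $sT\log_2B\le\ell$, then a policy with at most $T$ tests succeeds with probability at most $5/\ell$.*

**Proof** For the first claim, let $v_1,\dots,v_r$ be a clique. Read $c=(f_{v_1},\dots,f_{v_r})$ with $r$ vertex tests. Obtain all shares of $c$ from the $s$ edge tests $(c,i,j,v_i,v_j)$. One final test then returns $W$.

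For the second claim, replace every occurrence of $W$ among the outcomes by one fixed new symbol, and pad the sequence with $\bot$ to length $T$. The result takes at most $(B+2)^T$ values and shows whether the policy succeeded. It determines the transcript in case of failure, and it determines the transcript together with $W$ in case of success. This bounds $H(Z)$, and hence $I(Y;Z)$.

For the third claim, note that $T\le\ell\le B/2$. Suppose first that the table is uniformly random. We enlarge the history by letting each edge test also expose the fingerprints of its two vertices. At most $2T$ fingerprints are exposed, and each new one is uniform given the past. So the probability of a *collision*, meaning that two distinct exposed vertices have equal fingerprints, is at most $2T^2/B$.

Suppose that no collision has occurred and that all $s$ shares of some $c$ have been returned. Then for each $i$ exactly one exposed vertex $v_i$ has fingerprint $c_i$. The test that returned $\sigma_{c,ij}$ shows that $v_i$ and $v_j$ are adjacent. Thus $v_1,\dots,v_r$ form a clique, which is impossible.

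Consequently, as long as there has been no collision and no success, every $c$ has a share that has not been returned. Given the history, the sum of the shares of $c$ is then uniform over the values not excluded by earlier final tests. The next final test succeeds with probability at most $1/(B-T)$. The total probability of success is at most

$$\frac{2T^2}{B}+\frac{T}{B-T}\ \le\ \frac{4T^2}{B}\ \le\ \frac4\ell .$$

Now consider the actual distribution of the table, and fix $W$. Each test can be simulated by reading at most $s$ table entries, since $s\ge3$. Success is therefore decided by a decision tree with at most $B^{sT}\le2^\ell$ leaves, each of which prescribes some bits of the table. By Lemma 12, the probability of success differs from that under the uniform table by at most $2^\ell\eta=2^{-\ell}\le1/\ell$. ∎

### 3.2 Proof of the main theorems

**Proof [Theorem 6]** Let $Z$ be the transcript of an optimal policy with at most $k$ tests, run on the same outcomes $X_1,\dots,X_m$ as the greedy policy. Put $M=e^2k\ln(N/\delta)>1$.

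The event $\{\Psi_t=\psi\}$ prescribes the outcomes of the tests in $\psi$ and nothing else. After conditioning on it, the tests remain independent given $Y$, and those in $\psi$ are constants with zero gain. Lemma 5 applies to the conditioned instance and gives

$$I(Y;Z\mid\psi)\le\delta+M\max_jI(Y;X_j\mid\psi).$$

By the chain rule and the definition of the greedy policy, the average of this maximum over $\psi$ is $I_{t+1}-I_t$. Hence

$$\mathrm{OPT}_k\le I(Y;\Psi_t)+I(Y;Z\mid\Psi_t)\le I_t+\delta+M(I_{t+1}-I_t).$$

We finish with the usual recurrence for greedy algorithms, as in Nemhauser et al. (1978) and Chen et al. (2015). The deficit $\Delta_t=\mathrm{OPT}_k-\delta-I_t$ satisfies $\Delta_{t+1}\le(1-1/M)\Delta_t$. If $\Delta_0\ge0$, then $\Delta_t\le e^{-t/M}\Delta_0$, which is the first claim. If $\Delta_0<0$, that claim is trivial.

The second claim follows by applying the first with $\delta/2$ and using $\mathrm{OPT}_k\le\ln N$. ∎

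**Proof [Theorem 7]** Let $Y=(V,V')$ consist of the states of two independent probe instances, both with $\theta=1$ and $d$ bits. The first has $K$ candidates and $16K$ copies of each probe. The second has $K-1$ candidates and one copy of each probe. The prior is uniform on $n=K(K-1)4^d\in[4^d,16^d]$ hypotheses. Given $Y$, each outcome is either a constant or a fair bit, so $S_{\min}=1/4$.

In Lemma 10 we have $H(V)=\ln K+d\ln2$. Since $K\ge d\ge8$,

$$h(\varepsilon)+\varepsilon\ln(K2^d)\le\ln2+2Ke^{-K/2}\ln2<1<\ln K .$$

Thus $\mathrm{OPT}_k\ge d\ln2\ge\frac14\ln n$.

As long as only probes of $V'$ have been performed, each probe of $V$ has gain $\ln2/K$. By Lemma 11, each unused probe of $V'$ has the larger gain $\ln2/(K-1)$. The greedy policy therefore performs all probes of $V'$ first, and

$$I_t=\frac{t\ln2}{K-1}\qquad\text{for }t\le(K-1)d .$$

It follows that $I_t\ge\beta\,\mathrm{OPT}_k$ requires

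$$t\ \ge\ \beta(K-1)d\ \ge\ \beta\cdot\frac78\cdot\frac k{16}\cdot\frac{\ln n}{4\ln2}\ \ge\ \frac{\beta k\ln n}{51}.$$

∎

**Proof [Theorem 8]** Put $\Lambda=\ln(n/\delta)$, $K=\lfloor k/16\rfloor$ and $\theta=\sqrt\delta$. Choose $d$ so that $n/2\le K2^d<n$. Then $d\ge3$, because $K\le n/16$. If $C$ is large enough, the assumption $C\Lambda\le k\le n$ ensures that

$$\ln n\ge16,\qquad K\ge k/32,\qquad d\le4K,\qquad\varepsilon=e^{-K/2}\le(\delta/n)^4 .$$

Let $Y$ be the state of the probe instance with these parameters and $16K$ copies of each probe. It takes at most $n$ values, and its entropy $H$ satisfies

$$H\ \ge\ \theta\ln\frac{K2^d}{\theta}\ \ge\ \frac{\theta\Lambda}2 .$$

By Lemma 10 and the bound $h(\varepsilon)\le2\sqrt\varepsilon$, we have $\mathrm{OPT}_k\ge H-\delta$.

Let $t^*=\frac18K\Lambda\ln((\ln n)/\delta)$, and add $\lceil t^*\rceil$ *erasure tests*. Each independently returns $Y$ with probability

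$$\rho=\frac{\theta}{KH}\le\frac2{K\Lambda}\le\frac12 ,$$

and returns $\bot$ otherwise. Adding tests cannot decrease $\mathrm{OPT}_k$. Under the prior an erasure test has gain $\rho H=\theta/K$, which exceeds the gain $\theta\ln2/K$ of a probe. The outcome $\bot$ leaves the posterior unchanged. So the greedy policy performs erasure tests until it learns $Y$ or runs out of them, and

$$I_t=H\big(1-(1-\rho)^t\big)\qquad\text{for }t\le\lceil t^*\rceil .$$

For such $t$, the inequality $I_t\ge\mathrm{OPT}_k-\delta$ implies $(1-\rho)^t\le2\delta/H$. Using $1-\rho\ge e^{-2\rho}$ and $\Lambda/4\ge\sqrt{\ln n}$, we obtain

$$t\ \ge\ \frac1{2\rho}\ln\frac H{2\delta}\ \ge\ \frac{K\Lambda}4\ln\frac{\Lambda}{4\sqrt\delta}\ \ge\ t^* .$$

This proves the theorem with $c=1/256$. ∎

**Proof [Theorem 9]** Suppose that such a policy exists. Fix $r\ge3$, take a graph $\Gamma$ on $\nu$ vertices, and build its clique instance with $k=r+s+1$. We may assume that $\nu$ is large in terms of $r$, since smaller graphs can be handled by exhaustive search. Then $sB^{r+1}\le\nu$. The instance has size $\nu^{O(1)}$ and can be built in time $\nu^{O(1)}$, with exponents that do not depend on $r$. Also $\ln n=\Theta(\ell)$.

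The policy performs at most $T=\lfloor a(n)k\rfloor$ tests. Since $r$ is fixed and $\ln B=\Theta(\ln\ell)$, the assumption on $ab$ gives, for large $\nu$,

$$sT\log_2B\le\ell\qquad\text{and}\qquad T\ln(B+2)+5\ln2<\frac{\ell\ln2}{b(n)} .$$

If $\Gamma$ has no $r$-clique, the policy succeeds with probability at most $5/\ell$, by the third claim of Lemma 14. If $\Gamma$ has an $r$-clique, the policy gathers at least $\ell\ln2/b(n)$ by the first claim. By the second claim, it then succeeds with probability greater than $5/\ell$.

The tests are noiseless, so we can compute the probability of success exactly by simulating the policy on each of the $n$ hypotheses. This detects $r$-cliques in time $O(\nu^C)$ with $C$ independent of $r$, contradicting Lemma 13. ∎

## 4 Conclusions

Conditional independence alone is enough for the greedy information gain policy to compete with the best adaptive policy. Its overhead is logarithmic in the number of hypotheses and does not depend on the separability of the noise. The logarithm remains necessary when separability is constant. In the range of Theorem 8, our bound on the number of tests needed to come within $\delta$ of the optimum is tight up to a constant factor.

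Under the Exponential Time Hypothesis, the overhead of the greedy policy is also optimal among polynomial-time policies up to a factor of order $\ln\ln n$. We do not know whether this last factor can be gained. Our hardness proof uses tests with many outcomes, and we have not extended it to binary tests.
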